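# The Gain of Local Server Cooperation in Multi-Server Coded Caching with Random Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching is studied in the system of Mital, Gündüz and Ling, where each of $K$ users connects to $\rho$ out of $P$ servers at random after the caches have been filled. We ask how much the servers can gain by transmitting files that none of their own users has requested. We consider successive transmissions and at least $K$ files, and let $P\to\infty$ with $\rho\ge2$, the mean number $D\ge2$ of users per server, and the cached fraction $\mu\le 1/2$ held fixed. Cache placement is uncoded and delivery is *local*, meaning that an average server encodes $o(K)$ files. Storage and delivery are otherwise arbitrary, and may be nonlinear. If each server can store a fixed fraction greater than $1/\rho$ of the library, the optimal coded caching gain is $\Theta(1+\gamma)$, and it is $(1+o(1))\gamma$ as $\gamma\to\infty$. Here $\lambda=\mu D$, and $\gamma>\lambda$ solves $\gamma\ln(\gamma/\lambda)-\gamma+\lambda=\ln D$. For fixed $\lambda$ the optimal gain grows as $\ln D/\ln\ln D$, while the gains of the earlier schemes stay bounded. If instead the topology is known during placement, the servers store the whole library, and $D\sqrt\mu\ge\ln D$, the optimal gain in the same class is $\Theta(D\sqrt\mu)$.

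## I. Introduction

In coded caching, one transmission serves several users, each of which removes the unwanted terms with the help of its cache [2], [3]. Mital, Gündüz and Ling [1] studied this idea in a network of small-cell base stations (SBSs), or servers, where every user reaches a random set of $\rho$ servers that is unknown during placement. In their schemes a server combines only files requested by its own users. Suppose a server has $D$ users on average and each user caches a fraction $\mu$ of the library. The gain of these schemes is then governed by $\lambda=\mu D$, the mean number of users of one server that cache a given bit.

A three-user example in [1, Sec. V-A] points to another possibility. There, a server transmits a file requested in the neighbouring cell, so that a user who hears both servers can cancel it. The example has a hand-picked topology and placement. In this work we ask what such cooperation is worth in a large random network.

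We allow the servers to know the whole topology and all the demands, and to use arbitrary encoding functions. We make two restrictions. The user caches are uncoded, as in [1]. Delivery is local: as the network grows, an average server encodes a vanishing fraction of the number of requests. This admits cooperation over any fixed number of hops.

Let $\mu\le1/2$, and let the server storage be a fixed fraction of the library greater than $1/\rho$. For successive transmissions and $P\to\infty$, we show that the optimal gain in this class is of order $1+\gamma$, and is asymptotic to $\gamma$ when $\gamma$ is large (Theorem 8). Here $\gamma$ is the number of users caching a given bit at the *best* of $D$ servers, as estimated by the Chernoff bound. This has three consequences within the class.

- For fixed $\lambda$, cooperation improves on both schemes of [1] by a factor of order $\ln D/\ln\ln D$.
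- One hop of cooperation is asymptotically enough. For $\lambda\gg\ln D$ none is needed, and the basic scheme of [1] is asymptotically optimal even if every server stores the whole library.
- Not knowing the topology during placement is expensive. With full server storage and fixed $\lambda$, knowing it would raise the optimal gain to $\Theta(\sqrt D)$ (Theorem 9).

In related work, [4] uses parity servers and [5] uses network coding to combine the transmissions of several servers. Interference elimination and topology-dependent placement have been developed for combination networks [6], [7], whose topology is complete and known in advance. Index coding with several senders is studied in [8], and with receivers that hear only some of the senders in [9]. A balls-in-bins law also appears in shared-cache networks [10], where it measures a loss caused by random association. We are not aware of a published scheme for the present model whose gain is unbounded at fixed $\lambda$, or of a converse that covers the cooperation considered here.

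We borrow several ideas. Both stages of our delivery use the multicast messages of [2], [3], and the second applies them to linear combinations of files, as in [11]. For one server, our converse reduces to the averaged acyclic bound used in [12], [13]. Its potential function is modelled on Bowen's $f$-invariant [14] and the related entropy inequalities on trees [15]. The closure step in Lemma 7 is a bootstrap percolation argument (see, for example, [16]).

***Notations.*** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Binomial and Poisson variables are denoted by $\mathrm{Bin}(n,\beta)$ and $\mathrm{Poi}(D)$. Entropies are in bits. Strings of unequal length are zero-padded before an XOR.

## II. Problem Setting

There are $P$ servers $\mathrm S_p$, $K$ users $\mathrm U_k$, and $N\ge K$ files $W_i$, each consisting of $F$ independent uniform bits. In the placement phase, each server stores an arbitrary function of the library of size $M_SF$ bits. Each user copies at most $\mu NF$ bits of the library into its cache, where $0<\mu\le1/2$.

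Each user $\mathrm U_k$ then connects to a set $\mathcal Z_k$ of $\rho\ge2$ servers, chosen uniformly and independently, and requests $W_{d_k}$. Let $\mathcal K_p$ be the set of users of $\mathrm S_p$, and put $q_p=|\mathcal K_p|$ and $\mathcal K_{\mathcal U}=\bigcup_{p\in\mathcal U}\mathcal K_p$. A *link* is a pair $(k,p)$ with $p\in\mathcal Z_k$.

Knowing the topology and all the demands, $\mathrm S_p$ broadcasts to $\mathcal K_p$ a function $X_p$ of its storage, of at most $R_pF$ bits. The rates $R_p$ may depend on the topology and must suffice for all demands. Each user decodes from its cache and $X_{\mathcal Z_k}=(X_p)_{p\in\mathcal Z_k}$, with error probability at most $\epsilon$ for every topology and demand vector. With successive transmissions, the latency is $T_{sd}=\sum_pR_p$.

### A. Formal Problem Statement

Fix $\rho$, $\mu$, $M_S/N$ and an integer $D\ge2$. We consider sequences of schemes in which $P\to\infty$ through multiples of $\rho$, with
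$$K=DP/\rho,\qquad \varphi\triangleq\epsilon+1/F\to0 .$$
Thus $q_p$ is binomial with mean $D$, and $\mathbb E[q_p^2]\le D^2+D$. We put $\lambda=\mu D$.

For a given topology and demand vector, we say that $\mathrm S_p$ *reads* a file if $X_p$ depends on it. Let $\ell$ be the average number of files read per server, maximized over the demands. The *reading cost* is $L=\mathbb E[\ell]$, the expectation being over the topology.

**Definition 1.** A sequence of schemes is *local* if $L=o(K)$. Its *gain* is
$$G=\limsup_{P\to\infty}\frac{K(1-\mu)}{\mathbb E[T_{sd}]} .$$
The supremum of $G$ over local sequences is denoted by $G^*$.

The basic scheme of [1] has $M_S=N/\rho$ and $L\le D$. For integer $t=K\mu$ and $\alpha=\rho/P$, it achieves [1, Sec. IV]
$$\mathbb E[T_{sd}]=\frac{K-t}{t+1}\cdot\frac{1-(1-\alpha)^{t+1}}{\alpha}.$$
Its gain is therefore
$$G_0=\frac{\lambda}{1-e^{-\lambda}}\ge\max\{1,\lambda\}.\tag{1}$$

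## III. Cooperative Storage and Caching Scheme

The scheme lets a server XOR together packets that its users cannot separate with their caches. Each user obtains the missing interference from another of its servers. This is cheap if the interfering packets are cached by unusually many users of that second server. Such packets are rare, but the first server has about $D$ neighbours to draw on.

We take $F$ large enough, for each $P$, that rounding of lengths can be ignored.

### A. Server Storage Placement

Let $\eta\in(0,1]$. Let $\mathcal B\subseteq[P]$ contain each server with probability $\eta$, and let $\mathcal A\subseteq[K]$ contain each user with probability $\mu$, all independently. Split every file into segments indexed by the values of $(\mathcal A,\mathcal B)$, with lengths proportional to their probabilities. Probabilities in this section can thus be read as fractions of a file.

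Encode each segment with a linear $(P,\rho)$ maximum distance separable (MDS) code over a field of characteristic two, applied separately to each group of $\rho$ symbols. Let $C_i^p$ be the $p$-th coded version of the whole file $W_i$. It has $F/\rho$ bits.

Server $\mathrm S_p$ stores a segment in full if $p\in\mathcal B$, and otherwise stores only its $p$-th coded version. This uses
$$M_S/N=1/\rho+\eta(1-1/\rho).\tag{2}$$

### B. User Cache Placement

User $\mathrm U_k$ caches the segments with $k\in\mathcal A$. Once the topology is revealed, define for each segment $\mathcal M_p=\mathcal A\cap\mathcal K_p$ if $p\in\mathcal B$, and $\mathcal M_p=\emptyset$ otherwise. The delivery uses only the following two properties, which hold here with $\beta=\mu$.

- **(P1)** All users in $\mathcal M_p\subseteq\mathcal K_p$ cache the segment. If $\mathcal M_p\neq\emptyset$, then $\mathrm S_p$ stores it in full.
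- **(P2)** With probability $\eta$, the set $\mathcal M_p$ is formed by selecting each user of $\mathcal K_p$ independently with probability $\beta$. Otherwise it is empty. The sets $\mathcal M_p$ of servers with pairwise disjoint user sets are independent.

### C. Delivery Phase

The goal is to deliver $C^p_{d_k}$ to $\mathrm U_k$ for every link $(k,p)$. The MDS property then gives $W_{d_k}$. Fix integers $1\le s\le n$, and let
$$\pi=\eta\Pr\{\mathrm{Bin}(n,\beta)\ge s\}.$$

Order each $\mathcal Z_k$ cyclically, and call the successor $h(k,p)$ of $p$ the *helper* of the link $(k,p)$. Server $p$ is *regular* if the sets $\mathcal K_{h(k,p)}$, $k\in\mathcal K_p$, are pairwise disjoint. A link $(k,p)$ is *good* if $p$ is regular and the helper has at least $n$ users other than $k$. If the link is not good, $\mathrm S_p$ sends $C^p_{d_k}$ directly.

**First stage.** Fix $p$, and let $\mathcal G$ be the set of users with a good link to $p$. For $k\in\mathcal G$, give each segment a *label* $\sigma_k$. It is a uniformly chosen $s$-subset of $\mathcal M_{h(k,p)}\setminus\{k\}$ if one exists, and $\emptyset$ otherwise. These choices are made independently, and are realized by subdividing the segments.

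By (P2), the labels $\sigma=(\sigma_k)_{k\in\mathcal G}$ are independent, and $\pi_k\triangleq\Pr\{\sigma_k\ne\emptyset\}\ge\pi$. Given $\sigma_k\ne\emptyset$, the label is uniform over the $s$-subsets of $\mathcal K_{h(k,p)}\setminus\{k\}$.

For each $j\in\mathcal G$, partition $C^p_{d_j}$ into pieces $C_{j,\sigma}$, one for each label vector $\sigma$ with $\sigma_j\neq\emptyset$. The piece $C_{j,\sigma}$ is taken from the segments whose labels agree with $\sigma$ in all coordinates other than $j$, and it has length
$$|C_{j,\sigma}|=\frac{\Pr(\sigma)}{\pi_j}\cdot\frac F\rho .$$
This is possible because, by independence, the sum of $\Pr(\sigma)/\pi_j$ over $\sigma_j\ne\emptyset$ is the probability of the other coordinates. For every $\sigma$, server $\mathrm S_p$ transmits
$$\bigoplus_{j:\,\sigma_j\ne\emptyset}C_{j,\sigma}.\tag{3}$$
These messages have at most $F/(\rho\pi)$ bits in total.

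**Second stage.** To extract $C_{k,\sigma}$ from (3), user $k$ needs the first $|C_{k,\sigma}|$ bits of the XOR of the other terms. Every such term comes from segments whose $k$-th label is $\sigma_k$. By (P1), this interference can be computed by the helper $h=h(k,p)$ and by every user in $\sigma_k$.

For each $s$-subset $\mathcal S\subseteq\mathcal K_h\setminus\{k\}$, concatenate the interference over all $\sigma$ with $\sigma_k=\mathcal S$. Call the result $Y^h_{k,\mathcal S}$. Since the label is uniform, its length is $F\big/\big(\rho\binom{q_h-1}{s}\big)$.

A server $h\in\mathcal Z_k$ is the helper of exactly one link of user $k$. If that link is not good, let $Y^h_{k,\mathcal S}$ be empty. For every $(s+1)$-subset $\mathcal H\subseteq\mathcal K_h$, server $\mathrm S_h$ transmits
$$\bigoplus_{k\in\mathcal H}Y^h_{k,\mathcal H\setminus\{k\}}.\tag{4}$$
Each user in $\mathcal H$ can compute all the terms but its own. It therefore obtains its interference from (4), and then its pieces from (3). The messages (4) of $\mathrm S_h$ have total length at most
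$$\frac F\rho\binom{q_h}{s+1}\Big/\binom{q_h-1}{s}=\frac{F}{\rho}\cdot\frac{q_h}{s+1}.$$

## IV. Successive SBS Transmissions

**Lemma 2.** *Under (P1) and (P2), the scheme has $L\le D^2+D$, and*
$$\limsup_{P\to\infty}\frac{\mathbb E[T_{sd}]}K\le\frac1{s+1}+\frac1{D\pi}+\Pr\{\mathrm{Poi}(D)<n\}.\tag{5}$$

*Proof.* A link $(k,p)$ makes $\mathrm S_p$ read one file, and makes its helper read at most $q_p-1$ files. Hence $\ell\le P^{-1}\sum_pq_p^2$, which gives the bound on $L$.

Since $\sum_hq_h=K\rho$, the two stages together cost at most $K/(s+1)+P/(\rho\pi)$. Each link that is not good adds $1/\rho$, so it remains to bound the fraction of such links. The number of other users at a helper converges in distribution to $\mathrm{Poi}(D)$. A server that is not regular lies on a cycle of length $4$ or $6$ in the user–server graph, and the expected number of these cycles is at most $(\rho D)^2+(\rho D)^3$. By the Cauchy–Schwarz inequality, the expected number of links at such servers is $O(\sqrt P)=o(K)$. ∎

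### A. Performance analysis

For $\lambda\ge0$ and $\Lambda>0$, define
$$\Gamma(\lambda,\Lambda)=\inf_{\nu>0}\frac{\Lambda+\lambda(e^\nu-1)}{\nu},\qquad \gamma=\Gamma(\mu D,\ln D).$$
For $\lambda>0$, the value $\Gamma(\lambda,\Lambda)$ is the root $y>\lambda$ of $I_\lambda(y)=\Lambda$, where $I_\lambda(y)=y\ln(y/\lambda)-y+\lambda$.

The infimum formula shows that $\Gamma$ is concave and nondecreasing in $\lambda$. It also gives
$$\Gamma(\lambda,\kappa\Lambda)\le\kappa\,\Gamma(\lambda,\Lambda)\ \ (\kappa\ge1),\qquad \Pr\{Q>\Gamma(\lambda,\Lambda)\}\le e^{-\Lambda}\tag{6}$$
for every binomial variable $Q$ of mean $\lambda$. The second inequality is the Chernoff bound. Taking $\nu=1$ gives $\gamma\le\ln D+D$, so $\gamma\to\infty$ forces $D\to\infty$.

**Theorem 3.** *Fix $\rho\ge2$ and $M_S/N\in(1/\rho,1]$. Along any sequence of pairs $(D,\mu)$ with $\gamma\to\infty$, schemes with $L\le D^2+D$ achieve $G\ge(1-o(1))\gamma$.*

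*Proof.* Define $\eta>0$ by (2), and fix $\varepsilon\in(0,1/2)$. If $\lambda\ge(1-\varepsilon)\gamma$, then (1) already gives $G\ge(1-\varepsilon)\gamma$.

Otherwise, with $r=\lambda/\gamma<1-\varepsilon$,
$$\ln D=\gamma(r-1-\ln r)\ge\gamma\varepsilon^2/2 .$$
Thus $\lambda<\gamma=O(\ln D)$, and in particular $\mu\to0$. Take
$$s=\lceil(1-\varepsilon)\gamma\rceil,\qquad n=\lfloor D-D^{2/3}\rfloor .$$
For large $\gamma$ we have $\lambda<s\le(1-\varepsilon/2)\gamma$. Since $I_\lambda$ is convex and vanishes at $\lambda$,
$$I_\lambda(s)\le(s/\gamma)\ln D\le(1-\varepsilon/2)\ln D .$$
Using $s,\lambda=O(\ln D)$ and $s!\le e\sqrt s\,(s/e)^s$, we obtain
$$\Pr\{\mathrm{Bin}(n,\mu)\ge s\}\ge\Big(\frac{n-s}D\Big)^s\frac{\lambda^s}{s!}(1-\mu)^D\ge(1-o(1))\frac{e^{-I_\lambda(s)}}{e\sqrt s}.\tag{7}$$
The second term of (5) is therefore $O(D^{-\varepsilon/2}\sqrt{\ln D})$. The third is at most $\exp(-D^{1/3}/2)$. Both are $o(1/\gamma)$, so $G\ge(1-\varepsilon-o(1))\gamma$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

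### B. Redundancy in Server Storage Capacity

With $M_S=N/r$ and $r<\rho$, the *minimum cover* scheme of [1, Sec. IV-A] stores a $(P,r)$ MDS code. It serves each set $\mathcal H$ of $t+1$ users from the fewest servers that reach each of them $r$ times.

Its gain is at most $1+\rho\lambda$. To see this, put $m_k=\max_{p\in\mathcal Z_k}|\mathcal K_p\cap\mathcal H|$. Any cover has at least $r\sum_{k\in\mathcal H}1/m_k$ servers, and $\mathbb E[m_k]\le1+\rho t\alpha$. Jensen's inequality then gives $\mathbb E[T_{sd}]\ge(K-t)/(1+\rho t\alpha)$.

**Remark 4.** It is argued in [1, Sec. V-A] that minimum covers are optimal under redundant MDS storage. This does not hold in general. Suppose the servers store only a $(P,r)$ MDS code with $2\le r<\rho$, and modify Section III as follows.

Each user selects $r$ links, and assigns $r$ of its other servers as helpers to each of them. A link $(k,p)$ is good if each of its helpers has at least $n$ other users and $p$ lies on no cycle of length at most $6$. The label $\sigma_k$ is now a tuple with one $s$-subset of $(\mathcal A\cap\mathcal K_h)\setminus\{k\}$ for each helper $h$, or $\emptyset$ if one of these does not exist. Hence $\pi=\Pr\{\mathrm{Bin}(n,\mu)\ge s\}^r$.

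Every symbol of $C^p_i$ is a fixed linear combination of the corresponding symbols at the $r$ helpers. The interference thus splits into $r$ terms, and each helper delivers its own term by (4). The right side of (5) becomes
$$\frac{\rho}{s+1}+\frac{\rho}{rD\pi}+r\Pr\{\mathrm{Poi}(D)<n\}.$$
For fixed $\lambda$, take $n$ as above and $s=\lfloor\ln D/((r+1)\ln\ln D)\rfloor$. By (7), $\pi\ge D^{-r/(r+1)-o(1)}$, so the gain tends to infinity with $D$.

## V. Lower Bound

A bound that treats each server separately cannot apply here, because users combine the messages of different servers. We instead reveal each bit of the library to one server at a time, and track the redundancy among the messages that each user hears. The first lemma holds for any topology and does not assume locality.

**Lemma 5.** *Fix a topology, an uncoded cache placement and distinct demands. For each bit $b$ of the library, choose a set $\mathcal U_b\subseteq[P]$, a number $g_b\ge1$, and an ordering of the servers outside $\mathcal U_b$ that read the file containing $b$. Suppose that every server in this list has at most $g_b$ users that cache $b$, request $b$, or are connected to $\mathcal U_b$ or to an earlier server in the list.*

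*Let $u_b=1$ if $b$ is requested by a user that neither caches it nor is connected to $\mathcal U_b$, and let $u_b=0$ otherwise. Then*
$$F\,T_{sd}\ge\sum_b\frac{u_b}{g_b}-K\varphi F .$$

*Proof.* We maintain a set $\mathcal E_p$ of library bits for every server, initially $\mathcal E_p=\{b:p\in\mathcal U_b\}$. Let $\mathcal V_k$ be the union of the cache of user $k$ and the sets $\mathcal E_p$, $p\in\mathcal Z_k$. Define
$$\Psi_k=\sum_{p\in\mathcal Z_k}H(X_p\mid\mathcal E_p)-H(X_{\mathcal Z_k}\mid\mathcal V_k,W_{d_k}),\qquad\Psi=\sum_k\Psi_k .$$
The sum in $\Psi_k$ is at least $H(X_{\mathcal Z_k}\mid\mathcal V_k)$. Fano's inequality therefore gives
$$\Psi_k\ge I(X_{\mathcal Z_k};W_{d_k}\mid\mathcal V_k)\ge|W_{d_k}\setminus\mathcal V_k|-\varphi F.\tag{8}$$

Suppose that a bit $b\notin\mathcal E_p$ is added to $\mathcal E_p$, and let $\iota=I(b;X_p\mid\mathcal E_p)$. Only the terms $\Psi_k$ with $k\in\mathcal K_p$ change, and in each of them the sum decreases by $\iota$. There are two cases.

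- If $b$ was already in $\mathcal V_k\cup W_{d_k}$, then $\Psi_k$ decreases by exactly $\iota$.
- Otherwise $b$ is independent of $(\mathcal V_k,W_{d_k})$, which contains $\mathcal E_p$. The subtracted entropy then decreases by
$$I(b;X_{\mathcal Z_k},\mathcal V_k,W_{d_k})\ge I(b;X_p,\mathcal E_p)=\iota ,$$
so $\Psi_k$ does not decrease.

Enumerate the bits as $b_1,b_2,\dots$ with $g_{b_1}\ge g_{b_2}\ge\cdots$. Process them in this order, adding each bit to the servers in its list one by one. By hypothesis, the first case occurs for at most $g_b$ users at each step. Let $\Delta_m$ be the sum of the values $\iota$ over the steps for $b_m$. Processing $b_m$ then decreases $\Psi$ by at most $g_{b_m}\Delta_m$. By the chain rule,
$$\sum_m\Delta_m\le\sum_pH(X_p)\le F\,T_{sd}.$$

At the end, $\mathcal E_p$ contains every file read by $\mathrm S_p$, so $\Psi=0$. Just before $b_m$ is processed, every bit $b_l$ with $l\ge m$ and $u_{b_l}=1$ lies outside $\mathcal V_k$ for the user $k$ that requests it. Applying (8) at this moment gives
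$$\sum_{l\ge m}g_{b_l}\Delta_l\ \ge\ \Psi\ \ge\ \sum_{l\ge m}u_{b_l}-K\varphi F .$$
Multiply by $1/g_{b_m}-1/g_{b_{m-1}}\ge0$, where $1/g_{b_0}=0$, and sum over $m$. The multipliers add up to at most one, so $\sum_l\Delta_l\ge\sum_lu_{b_l}/g_{b_l}-K\varphi F$. ∎

To find good orderings, we use the sparsity of small parts of a random topology. For $\mathcal U\subseteq[P]$, let
$$\mathrm{ex}(\mathcal U)=\sum_k\big(|\mathcal Z_k\cap\mathcal U|-1\big)^+ .$$
Call the topology *$(c,x)$-sparse* if $\mathrm{ex}(\mathcal U)<c|\mathcal U|$ whenever $0<|\mathcal U|\le xP$.

**Lemma 6.** *Let $c$ be an integer with $2\le c\le D$, and let $0<x\le c/(\rho D)$ satisfy*
$$\frac ex\Big(\frac{e\rho Dx}{c}\Big)^c\le\frac12.\tag{9}$$
*Then the topology is $(c,x)$-sparse with probability tending to one. Moreover, $\zeta\triangleq\max_{|\mathcal U|\le xP}|\mathcal K_{\mathcal U}|/K$ satisfies $\mathbb E[\zeta]\le\rho\sqrt{2x}$.*

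*Proof.* Fix $\mathcal U$ of size $u=vP$, where $0<v\le x$. Put $w=c/(\rho Dv)$, so that $w\ge1$ and $\rho vw\le1$. Since $\Pr\{|\mathcal Z_k\cap\mathcal U|=i\}\le(\rho v)^i/i!$,
$$\mathbb E\big[w^{(|\mathcal Z_k\cap\mathcal U|-1)^+}\big]\le1+\sum_{i\ge2}\frac{(\rho v)^iw^{i-1}}{i!}\le1+\rho^2v^2w .$$
The users are independent and $K\rho^2v^2w=cu$. Hence $\Pr\{\mathrm{ex}(\mathcal U)\ge cu\}\le(e/w)^{cu}$.

There are at most $(e/v)^u$ sets of size $u$, so the union bound for this size is $[(e/v)(e\rho Dv/c)^c]^u$. This is at most $2^{-u}$ by (9), and it tends to zero for each fixed $u$ as $P\to\infty$. The sum over $u$ therefore tends to zero.

Finally, $|\mathcal K_{\mathcal U}|\le(xP\sum_pq_p^2)^{1/2}$ whenever $|\mathcal U|\le xP$. The expectation of the right side is at most $PD\sqrt{2x}=K\rho\sqrt{2x}$. ∎

Let $a_b$ be the fraction of users that cache bit $b$. The average of $a_b$ over the library is at most $\mu$.

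**Lemma 7.** *Fix a $(c,x)$-sparse topology, with $c$ a positive integer, and an uncoded cache placement. Choose numbers $\theta_b\ge0$, and call $b$* spread *if at most $xP/2$ servers have more than $\theta_b$ users that cache $b$. Then*
$$\frac{T_{sd}}K\ge\frac1{NF}\sum_{b\ \mathrm{spread}}\frac{(1-a_b-\zeta)^+}{\theta_b+4c}-\frac{\ell}{xK}-\varphi .$$

*Proof.* For a spread bit $b$, let $\mathcal U^0$ be the set of servers with more than $\theta_b$ users that cache $b$. Start from $\mathcal U=\mathcal U^0$. As long as some server outside $\mathcal U$ has at least $2c$ users in $\mathcal K_{\mathcal U}$, add it to $\mathcal U$.

Each addition increases $\mathrm{ex}(\mathcal U)$ by at least $2c$. If $\mathcal U^0$ is empty, nothing is added. Otherwise, $|\mathcal U^0|$ additions would give $|\mathcal U|=2|\mathcal U^0|\le xP$ and $\mathrm{ex}(\mathcal U)\ge c|\mathcal U|$, contradicting sparsity. The process thus ends with a set $\mathcal U_b$ of size at most $xP$, which does not depend on the demands.

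Now fix distinct demands. Call a file *heavy* if more than $xP$ servers read it. There are at most $\ell/x$ heavy files. For the bits of heavy files, and for the bits that are not spread, use the set $[P]$ in Lemma 5. Their lists are then empty.

For any other bit $b$, use $\mathcal U_b$. We must order a set $\mathcal T$ of at most $xP$ servers. The number of links $(k,p)$ with $p\in\mathcal T$ and $|\mathcal Z_k\cap\mathcal T|\ge2$ is at most $2\,\mathrm{ex}(\mathcal T)<2c|\mathcal T|$. So some server of $\mathcal T$ shares fewer than $2c$ users with the rest of $\mathcal T$. Place it last, and repeat on the remaining servers.

Every server in the resulting list has:

- at most $\theta_b$ users that cache $b$, and at most one that requests it;
- at most $2c-1$ users connected to $\mathcal U_b$;
- at most $2c-1$ users connected to earlier servers.

Lemma 5 therefore applies with $g_b=\theta_b+4c$.

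Average its conclusion over uniformly random distinct demands. Each user requests the file of $b$ with probability $1/N$. So a spread bit is requested by a user that neither caches it nor lies in $\mathcal K_{\mathcal U_b}$ with probability at least $K(1-a_b-\zeta)^+/N$. For each demand vector, the heavy files remove at most $\ell F/x$ terms, each at most one. Dividing by $KF$ completes the proof. ∎

We can now characterize the optimal gain.

**Theorem 8.** *Fix $\rho\ge2$ and $M_S/N\in(1/\rho,1]$, and let $D\ge2$, $0<\mu\le1/2$ and $N\ge K$. Under uncoded cache placement, local delivery and successive transmissions,*
$$G^*=\Theta(1+\gamma),$$
*with constants depending only on $\rho$ and $M_S/N$. Moreover, $G^*/\gamma\to1$ along every sequence of pairs $(D,\mu)$ with $\gamma\to\infty$.*

*Proof.* The lower bounds on $G^*$ follow from Theorem 3, together with (1) when $\gamma$ is bounded. For the converse, put
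$$c=\max\{2,\lfloor\sqrt\gamma\rfloor\},\qquad x=\frac{(\rho D)^{-c/(c-1)}}{100\rho},\qquad\delta=\frac1{8\ln D},\qquad\Lambda=\ln\frac2{\delta x}.$$
We have $c\le D$, because $\gamma\le2D$. The left side of (9) equals $e(e/c)^c(100\rho)^{1-c}<1/2$, so Lemma 6 applies. It gives $\mathbb E[\zeta]\le(50D)^{-1/2}$.

Take $\theta_b=\Gamma(a_bD,\Lambda)$. The placement is independent of the topology, so the number of users of a server that cache $b$ is binomial with mean $a_bD$. By (6) and Markov's inequality, $b$ fails to be spread with probability at most $2e^{-\Lambda}/x=\delta$.

Now take expectations in Lemma 7, using $T_{sd}\ge0$ on the topologies that are not sparse. Since $L=o(K)$,
$$\frac{\mathbb E[T_{sd}]}K\ge\frac1{NF}\sum_bf(a_b)-o(1),\qquad f(a)=\frac{(1-\delta'-a)^+}{\Gamma(aD,\Lambda)+4c},$$
where $\delta'=\delta+(50D)^{-1/2}<0.3$.

The function $f$ is a product of two nonnegative, nonincreasing convex functions, so it is convex and nonincreasing. By Jensen's inequality, its average is at least $f(\mu)$. Since $\Lambda\ge\ln D$, (6) yields
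$$G^*\le\frac{1-\mu}{1-\mu-\delta'}\Big(\frac{\Lambda}{\ln D}\,\gamma+4c\Big).\tag{10}$$
The first factor is less than $3$, and
$$\Lambda=\frac{c}{c-1}\ln(\rho D)+\ln(1600\rho\ln D).$$
Thus $\Lambda/\ln D$ is bounded in terms of $\rho$, and $G^*=O(1+\gamma)$. If $\gamma\to\infty$, then $c,D\to\infty$. In that case $\delta'\to0$, $\Lambda/\ln D\to1$ and $c=o(\gamma)$, so (10) gives $G^*\le(1+o(1))\gamma$. ∎

## VI. Topology Known During Placement

Let $G^*_{\rm known}$ be defined like $G^*$, except that the placement may depend on the realized topology. The caches remain uncoded and the delivery remains local.

**Theorem 9.** *Let $M_S=N$, $N\ge K$, $0<\mu\le1/2$ and $D\sqrt\mu\ge\ln D$. Then $G^*_{\rm known}=\Theta(D\sqrt\mu)$, with constants depending only on $\rho$.*

*Proof.* Write $g=D\sqrt\mu$.

For achievability, put $\eta=\beta=\sqrt{\mu/\rho}$, and index the segments by the following random choice. Independently, each server is active with probability $\eta$ and each link is marked with probability $\beta$. Let $\mathcal M_p$ be the set of users with a marked link to $p$ if $p$ is active, and let it be empty otherwise. A user caches the segment if it belongs to some $\mathcal M_p$. The cached fraction is at most $\rho\eta\beta=\mu$, and (P1) and (P2) hold.

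Take $n=\lceil D/2\rceil$ and $s=\lfloor n\beta\rfloor$. If $s=0$, then $D\beta<2$, and sending every file directly gives $T_{sd}/K=1<2/(D\beta)$. Otherwise $\pi\ge\beta/2$, because $\mathrm{Bin}(n,\beta)$ has a median that is at least $\lfloor n\beta\rfloor$ [17]. The right side of (5) is then at most
$$\frac4{D\beta}+e^{-D/8}\le\frac{4\sqrt\rho+3}{g}.$$

For the converse, put
$$c=\max\{2,\lceil g\rceil\},\qquad\kappa=200\rho^2,\qquad x=\frac c{\kappa D}.$$
Then $\ln D\le c\le\min\{D,4g\}$. The left side of (9) is
$$\frac{e\kappa D}{c}\Big(\frac{e\rho}\kappa\Big)^c\le\frac{e\kappa}2\Big(\frac{e^2\rho}\kappa\Big)^c\le\frac{e^5\rho^2}{2\kappa}<\frac12 .$$
So Lemma 6 applies, and $\mathbb E[\zeta]\le1/10$.

Set every $\theta_b$ equal to $\theta=8\mu D/x$, which is at most $8\kappa g$. The users that cache $b$ have $a_bDP$ links in total. Hence, whatever the placement, at most $a_bDP/\theta$ servers exceed the threshold, and every bit with $a_b\le4\mu$ is spread. These bits form at least three quarters of the library. Lemma 7, which holds for each topology separately, now gives
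$$\liminf_{P\to\infty}\frac{\mathbb E[T_{sd}]}K\ge\frac{3/4-\mu-1/10}{\theta+4c}\ge\frac{0.15}{(8\kappa+16)\,g}.\qquad∎$$

## VII. Results and Discussions

The table lists the gains as $D\to\infty$, for fixed $\rho$ and $M_S=N$. In the second row, $y>b$ solves $y\ln(y/b)-y+b=1$.

| Regime | Basic scheme of [1] | $G^*$ | $G^*_{\rm known}$ |
|---|---|---|---|
| $\lambda$ fixed | $\lambda/(1-e^{-\lambda})$ | $\sim\ln D/\ln\ln D$ | $\Theta(\sqrt D)$ |
| $\lambda=b\ln D$ | $\sim b\ln D$ | $\sim y\ln D$ | $\Theta(\sqrt{D\ln D})$ |
| $\lambda/\ln D\to\infty$ | $\sim\lambda$ | $\sim\lambda$ | $\Theta(\sqrt{D\lambda})$ |

The column for $G^*$ is the same for every fixed $M_S/N>1/\rho$. Thus any fixed storage surplus gives, asymptotically, the full benefit of local cooperation. Likewise, reading $D^2+D$ files per server is asymptotically as good as reading any number that is $o(K)$.

The improvement grows slowly, but it is visible at moderate $D$. For $M_S=N$, $D=100$ and $\mu=0.01$, the choice $s=2$, $n=75$ in (5) gives a limiting latency below $0.40$ per user. The basic scheme of [1] gives about $0.63$.

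## VIII. Conclusions and future work

We have determined the optimal gain of local delivery with uncoded caches in large random multi-server networks, for successive transmissions and a fixed storage surplus. The gain is set by the best of about $D$ neighbouring servers, and one hop of cooperation attains it asymptotically. With full server storage and fixed $\lambda$, not knowing the topology during placement costs a factor of order $\sqrt D\,\ln\ln D/\ln D$ in this class.

Both restrictions are used in the converse. We claim no bound for coded caches, or for schemes in which an average server encodes a constant fraction of all the requested files. When $\gamma$ stays bounded, we obtain $G^*$ only up to a constant factor. For parallel transmissions our lower bounds apply through $\max_pR_p\ge T_{sd}/P$, and matching them would also require balancing the server loads.

## References

[1] N. Mital, D. Gündüz and C. Ling, "Coded caching in a multi-server system with random topology," arXiv:2003.05058, 2020.

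[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[4] T. Luo, V. Aggarwal and B. Peleato, "Coded caching with distributed storage," arXiv:1611.06591.

[5] S. P. Shariatpanahi, S. A. Motahari and B. H. Khalaj, "Multi-server coded caching," arXiv:1503.00265.

[6] K. Wan, D. Tuninetti, M. Ji and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884.

[7] K. Wan, M. Ji, P. Piantanida and D. Tuninetti, "On the benefits of asymmetric coded cache placement in combination networks with end-user caches," arXiv:1802.10474.

[8] L. Ong, C. K. Ho and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

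[9] J.-W. Kim and J.-S. No, "Linear index coding with multiple senders and extension to a cellular network," arXiv:1901.07136.

[10] A. Malik, B. Serbetci, E. Parrinello and P. Elia, "Fundamental limits of stochastic shared caches networks," arXiv:2005.13847.

[11] K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.

[12] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[13] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[14] L. Bowen, "A measure-conjugacy invariant for free group actions," *Ann. of Math.*, 2010.

[15] Á. Backhausz and B. Szegedy, "On large-girth regular graphs and random processes on trees," *Random Structures & Algorithms*, 2018.

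[16] J. Balogh and B. G. Pittel, "Bootstrap percolation on the random regular graph," *Random Structures & Algorithms*, 2007.

[17] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, 1980.
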